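# Counting the Causal Structures Recoverable from Marginal and Saturated Independence Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Paz and Pearl recover a simple causal schema by testing each pair of variables twice: once for marginal independence, and once for independence given all other variables. They assume that the distribution is strictly positive and that variables with a common ancestor are dependent. This paper determines how large a class of directed acyclic graphs (dags) can be recovered from the same tests under the same assumptions. There are $2^{n^2/4+o(n^2)}$ simple dags on $n$ labeled nodes. We construct a class of $2^{n^2/3+o(n^2)}$ dags that includes them and is recoverable in polynomial time. We then prove that no recoverable class has more than $2^{n^2/3+O(n^{7/4}\log n)}$ members, however much computation is allowed. For classes closed under renaming and deleting variables, the best constant drops from $1/3$ to $1/4$, and the simple dags attain it.

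## 1 Introduction

A procedure that learns causal structure from independence tests must decide which conditioning sets to try. Geiger, Paz and Pearl [5] showed that for *simple* dags, in which no two parents of a node have a common ancestor, the decision can be made in advance. For each pair of variables, it suffices to condition on nothing and then on everything else. We call these $n(n-1)$ questions the *basic tests*.

The basic tests have a special status. For Gaussian variables they ask for the zeros of the covariance matrix and of its inverse. They are also the only pairwise tests available to a fixed list of quadratic length that treats all variables alike. Any other test of a pair has at least $\binom n2(n-2)$ images under renaming.

How far beyond simple dags can these tests go? We measure a class of dags by the number of bits needed to name one of its members. A simple dag takes about $n^2/4$ bits and an arbitrary dag about $n^2/2$. The tests return about $n^2$ bits, so counting the answers gives no restriction. We show that, under the assumptions of [5], the limit is $n^2/3$.

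The limit is reached by a familiar kind of model. Consider a domain with independent risk factors, diseases caused by these factors, and findings that respond to both factors and diseases. Such a schema is seldom simple, since two diseases may share both a factor and a finding. Nevertheless, for almost every such schema, the marginal tests reveal the three layers and the causes of each disease. The remaining tests then reveal the causes of each finding.

Most of our work goes into proving that nothing does better. The marginal tests report on paths of any length, so a deep dag might use them to expose links that the other tests hide. We bound the combined information in the two kinds of answers, with no restriction on depth or degree.

Each kind of test has been studied separately. Pearl and Wermuth [12] and Textor, Idelberger and Liśkiewicz [16] describe the dags compatible with a pattern of marginal independencies. Verma and Pearl [17] and Li, Korb and Allison [8] study the recognition of the patterns that arise from conditioning on all other variables. Boege et al. [2] examine the geometry of Gaussian models constrained in both ways.

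Other work uses different tests. De Campos and Huete [3] recover simple dags with conditioning sets of size at most one. Assuming faithfulness, Mokhtarian et al. [10] recover dags of bounded clique number with polynomially many adaptive tests. Their bound is of order $n^5$ for dense three-layer dags. Franquesa Monés, Zhang and Uhler [4] give upper and lower bounds on the number of unrestricted tests. We know of no earlier determination of how many structures the basic tests distinguish.

Section 2 fixes the terminology. Section 3 presents the algorithm and the bounds, and Section 4 interprets them for Gaussian variables.

## 2 Basic Tests: Background and Definitions

Let $U$ be a set of $n$ variables with finite domains, and let $P$ be a distribution over $U$. We write $I(X,Z,Y)$ when $X$ and $Y$ are independent given $Z$. The basic tests are the *marginal* tests $I(a,\emptyset,b)$ and the *saturated* tests $I(a,U\setminus\{a,b\},b)$. All tests are answered without error.

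In a dag, $\pi(v)$ is the set of parents of $v$, and a *source* is a node without parents. Every node counts as its own ancestor. All counts refer to labeled graphs.

**Definition** A dag $D$ is a *Bayesian network* of $P$ if $P=\prod_v P(v\mid\pi(v))$ and this factorization fails when any link is removed. It *represents $P$ well* if, in addition, any two nodes with a common ancestor are marginally dependent.

Two dags are *equivalent* if they have the same skeleton and the same connections $a\to c\leftarrow b$ with $a,b$ nonadjacent. This is Markov equivalence, which is called isomorphism in [5].

**Theorem 1** [5] *Suppose that a simple dag $D$ represents a strictly positive distribution $P$ well. Then $I(a,U\setminus\{a,b\},b)$ fails for every link $a\to b$ of $D$. Moreover, a dag equivalent to $D$ can be computed from the basic tests in polynomial time.*

**Definition** A class of dags is *recoverable* if there is a rule with the following property. Whenever a member $D$ represents a strictly positive $P$ well, the rule maps the answers of the basic tests in $P$ to a dag equivalent to $D$. The rule need not be efficient.

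**Definition** The *trek graph* $T(D)$ joins two distinct nodes if they have a common ancestor. The *moral graph* $M(D)$ joins them if they are linked or have a common child. The *signature* of $D$ is the pair $(T(D),M(D))$.

If $D$ represents $P$ well, the marginally dependent pairs are exactly the edges of $T(D)$.

A distribution is *faithful* to $D$ if its independencies are exactly the d-separations of $D$. Every dag has a strictly positive faithful distribution, because the unfaithful parameter values have measure zero [9]. The dag represents this distribution well, and the basic tests return its signature.

**Lemma 2** *Members of a recoverable class that have the same signature are equivalent. In particular, at most $n!$ members share a signature.*

**Proof:** Choose a strictly positive faithful distribution for each member. The rule receives the same answers from all of them, so the members are equivalent to one output. They therefore share a skeleton, and a dag is determined by its skeleton and a topological order. □

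## 3 The Main Result

We first describe the dags that attain the bound.

**Definition** A dag is *layered* if its nodes can be partitioned into layers $S,A,B$, in this order, so that every link goes from an earlier layer to a later one and:

(i) $A$ has at least two nodes, each has at least two parents, and the parent set of none is contained in that of another;

(ii) every node of $S$ is an ancestor of every node of $B$.

**The Extended Recovery Algorithm**

**Input:** The answers of the basic tests for a strictly positive $P$ that is well represented by a simple or layered dag $D$.

**Output:** A dag equivalent to $D$.

1. Let $T$ be the graph of marginally dependent pairs. Let $S$ be the set of nodes whose neighbors in $T$ are pairwise adjacent. Let $B$ be the set of nodes outside $S$ that are adjacent to all other nodes. Let $A$ be the rest.
2. For $\sigma\in S$ and $a\in A$, draw $\sigma\to a$ if $I(\sigma,\emptyset,a)$ fails. For $u\notin B$ and $b\in B$, draw $u\to b$ if $I(u,U\setminus\{u,b\},b)$ fails.
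3. Output this dag if it is layered with layers $S,A,B$, its trek graph is $T$, and $I(b,U\setminus\{b,b'\},b')$ holds for all distinct $b,b'\in B$.
4. Otherwise, output the dag given by Theorem 1.

The theorems below are proved in the appendix.

**Theorem 3** *If a simple or layered dag $D$ represents a strictly positive $P$ well, the algorithm returns a dag equivalent to $D$ in polynomial time. If $D$ is layered, the output is $D$ itself, and no other dag represents $P$ well.*

Thus the extension needs neither new tests nor new assumptions on $P$. In particular, it does not assume faithfulness.

**Theorem 4** *There are at least $(1-o(1))\,2^{\lfloor n^2/3\rfloor}$ layered dags on $n$ nodes.*

The next theorem is the central one. It says that all other dags together do not raise the constant in this exponent.

**Theorem 5** *The dags on $n$ nodes have at most $2^{n^2/3+O(n^{7/4}\log n)}$ distinct signatures.*

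The proof is an encoding argument. A short description confines almost all links to a known set of positions. It also settles the signature, apart from certain open questions about moral edges and ancestry. We may then record either the answer to a question or the links on which that answer depends. The cheapest combination is a minimum vertex cover in a bipartite graph, and we bound its size by bounding the matchings of that graph.

**Corollary 6** *The largest recoverable class of dags on $n$ nodes has $2^{n^2/3+O(n^{7/4}\log n)}$ members. The simple and layered dags together form a class of this size.*

**Proof:** Theorems 3 and 4 give the lower bound. Lemma 2 and Theorem 5 give the upper bound. □

The upper bound uses only faithful distributions, so assuming faithfulness would not help. Nor would it help to ask, adaptively or not, about $I(X,\emptyset,Y)$ and $I(X,U\setminus(X\cup Y),Y)$ for arbitrary sets $X,Y$. In a faithful distribution these hold exactly when no edge joins $X$ to $Y$ in $T(D)$ and in $M(D)$, respectively.

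A layered dag may cease to be layered when a node is deleted, whereas a simple dag stays simple. Some such loss is unavoidable in any improvement on the constant $1/4$.

**Definition** A class of dags is *hereditary* if it is closed under renaming nodes and under deleting a node together with its links.

**Theorem 7** *A hereditary recoverable class has at most $2^{n^2/4+o(n^2)}$ members on $n$ nodes. The same bound holds for the dags $D$ whose skeleton equals $T(D)\cap M(D)$.*

The simple dags are hereditary and recoverable. They include all $2^{\lfloor n^2/4\rfloor}$ dags whose links run from a fixed half of the nodes to the other half, so they attain this bound. The algorithm of [5] takes as its skeleton the pairs that both basic tests find dependent. The second part of Theorem 7 shows that, on faithful distributions, this rule also stops at the constant $1/4$.

## 4 Gaussian Bayesian networks

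Suppose that each variable is a linear function of its parents, with nonzero coefficients, plus independent Gaussian noise of positive variance. The marginal tests then locate the zeros of the covariance matrix, and the saturated tests locate the zeros of its inverse.

Outside a set of parameters of measure zero, the distribution is faithful [15], and the two zero patterns give the signature. Hence Gaussian networks on $n$ variables have $2^{n^2/3+O(n^{7/4}\log n)}$ generic pairs of zero patterns.

A layered Gaussian network that represents its distribution well is recovered as before. Step 1 uses only the trek graph. For a childless node $b$, entry $(u,b)$ of the inverse covariance matrix is minus the coefficient of $u$ in the equation for $b$, divided by the noise variance of $b$. Step 2 therefore finds the parents of $b$.

For example, let
$$a_1=s_1+s_2+e_1,\qquad a_2=s_2+s_3+e_2,\qquad b=s_2+a_1+a_2+e_3,$$
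where the $s_i$ and $e_i$ are independent standard normal variables. In the order $s_1,s_2,s_3,a_1,a_2,b$, the covariance matrix is
$$\begin{pmatrix}1&0&0&1&0&1\\0&1&0&1&1&3\\0&0&1&0&1&1\\1&1&0&3&1&5\\0&1&1&1&3&5\\1&3&1&5&5&14\end{pmatrix}.$$
Its zeros give the layers and the parents of $a_1$ and $a_2$. The last row of its inverse is $(0,-1,0,-1,-1,1)$, which gives the parents of $b$. Both basic tests find $a_1$ and $a_2$ dependent, so the skeleton rule of [5] would link them. The extended algorithm leaves them unlinked.

## 5 Summary and Discussion

Under the assumptions of [5], the basic tests can convey about $n^2/3$ bits of causal structure and no more. This is two thirds of what an arbitrary dag contains. Within a hereditary class they can convey only about $n^2/4$ bits, as they already do for simple dags.

These results have three limitations. First, the counts are dominated by dense dags and say little about sparse ones. Second, the answers are assumed exact, and we have not bounded the sample size needed to obtain them. Third, the algorithm relies on the promise that a simple or layered representation exists, and does not verify it.

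The correct order of the error term in Theorem 5 remains open. So does the structure of a typical signature: we do not know whether almost all signatures come from dags that are within $o(n^2)$ links of having three layers.

## Appendix: Proofs

Step 1 of the algorithm and Lemma 8 use two known facts about trek graphs [12,16]: the neighbors of a source form a clique, and closed neighborhoods grow along links.

**Lemma 8** *Let $D$ be layered with layers $S,A,B$, and let $D'$ be a dag with $T(D')=T(D)$. Then every link of $D'$ either goes from an earlier layer to a later one or joins two nodes of $B$.*

**Proof:** Let $S(v)$ be the set of nodes of $S$ that are equal or adjacent to $v$ in the common trek graph. It equals $\{v\}$ for $v\in S$, the parent set of $v$ in $D$ for $v\in A$, and $S$ for $v\in B$.

If $u\to v$ in $D'$, any node sharing an ancestor with $u$ shares one with $v$. Hence $S(u)\subseteq S(v)$. By (i), the sets $S(a)$ for $a\in A$ are pairwise incomparable proper subsets of $S$, each of size at least two. Only the stated links are therefore possible. □

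**Lemma 9** *Let $D$ represent a strictly positive $P$ well. Suppose that all its links go from earlier to later parts of a partition $S,A,B$. Then step 2, applied to this partition, produces $D$. Also, any two nodes of $B$ are independent given all other nodes.*

**Proof:** Nodes $\sigma\in S$ and $a\in A$ have a common ancestor exactly when $\sigma\to a$. These links are therefore drawn correctly.

A node $b\in B$ has no children, so $P(b\mid U\setminus\{b\})=P(b\mid\pi(b))$. By positivity, $I(u,U\setminus\{u,b\},b)$ holds exactly when this function does not vary with $u$. It does not vary with a non-parent. It must vary with every parent, since otherwise the corresponding link could be removed. □

**Proof of Theorem 3:** In both cases $T=T(D)$, and every step takes polynomial time.

Suppose that $D$ is layered. The neighbors of a source are its descendants, which are pairwise adjacent in $T$. Every other node is adjacent to two sources, and these are nonadjacent. Nodes of the last layer are adjacent to all others, while each node of the middle layer misses a source. Hence step 1 finds the layers. By Lemma 9, step 2 produces $D$ and step 3 accepts it.

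Let $D'$ also represent $P$ well. By Lemma 8, $D'$ has a topological order listing $S$, then $A$, then $B$. This is a topological order of $D$ too. For a strictly positive distribution, each variable has a unique minimal set of predecessors that renders it independent of its other predecessors [11]. Thus $D'=D$.

Now suppose that $D$ is simple. If step 3 rejects, Theorem 1 applies. If it accepts, Lemma 8 shows that every link of $D$ goes forward between the computed layers or lies inside $B$. Theorem 1 and the last check of step 3 exclude links inside $B$. By Lemma 9, the accepted dag is $D$. □

**Proof of Theorem 4:** Fix three layers whose sizes differ by at most one, and put $k=\lfloor n/3\rfloor$. There are $\lfloor n^2/3\rfloor$ permitted links. Include each independently with probability $1/2$.

A given node of $A$ has fewer than two parents with probability at most $(n+1)2^{-k}$. For given distinct $a,a'\in A$, the inclusion $\pi(a)\subseteq\pi(a')$ has probability at most $(3/4)^k$. For given $\sigma\in S$ and $b\in B$, the probability that there is no path $\sigma\to a\to b$ is at most $(3/4)^k$. By the union bound, the dag is layered with probability $1-o(1)$. □

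We turn to Theorem 5. Write $[n]=\{1,\dots,n\}$ and $\Delta=n^{3/4}$, and let $n$ be large. The next lemma is a container lemma in the tradition of [7,1,14], with a sampling step in the manner of [6]. We prove the form we need directly.

**Lemma 10** *Let $X\subseteq[n]^2$. For each $y\in[n]$, let $Y_y,Z_y\subseteq[n]$ satisfy $X\cap(Y_y\times Z_y)=\emptyset$. Then there are sets $X'\supseteq X$, $Y'_y$ and $Z'_y$, all determined by one string of $O(n^{7/4})$ bits, such that for every $y$:*

*(a) $|Y_y\setminus Y'_y|\le4\Delta$ and $|Z_y\setminus Z'_y|\le\Delta$;*

*(b) for each $v\in Y'_y$, at most $\Delta$ elements $u\in Z'_y$ have $(v,u)\in X'$.*

**Proof:** Start with $X'=[n]^2$. While some rectangle $Y_y\times Z_y$ contains more than $n^{5/4}$ pairs of $X'$, record $Y_y$ and $Z_y$ and remove the rectangle from $X'$. There are at most $n^{3/4}$ rounds, each costing $2n$ bits. No pair of $X$ is removed.

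Now fix $y$, and let $d(u)$ be the number of $v\in Y_y$ with $(v,u)\in X'$. Choose $Q\subseteq Y_y$ by keeping each element independently with probability $6\ln n/\sqrt n$. Let $Z'_y$ consist of those $u\in[n]$ for which at most $12\ln n$ elements $v\in Q$ have $(v,u)\in X'$.

By the Chernoff bounds, an element with $d(u)\le\sqrt n$ is excluded from $Z'_y$ with probability at most $n^{-2}$. An element with $d(u)\ge4\sqrt n$ is included with probability at most $n^{-3}$. By Markov's inequality, $|Q|>12\sqrt n\ln n$ with probability at most $1/2$. We can therefore fix a set $Q$ for which none of these events occurs. Recording such a set for every $y$ costs $O(n^{3/2}\log^2n)$ bits.

Since $\sum_{u\in Z_y}d(u)\le n^{5/4}$, at most $\Delta$ elements of $Z_y$ have $d(u)>\sqrt n$. Hence $|Z_y\setminus Z'_y|\le\Delta$.

Finally, let $Y'_y$ be the set of all $v\in[n]$ satisfying the condition in (b). This costs no bits. The rectangle $Y_y\times Z'_y$ contains at most $4n^{3/2}$ pairs of $X'$, so $|Y_y\setminus Y'_y|\le4n^{3/2}/\Delta=4\Delta$. □

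**Definition** A *frame* consists of:

- an integer $s$ with $1\le s\le n$;
- sets $K_y\subseteq[y-1]$ for $y\in[n]$, empty for $y\le s$, where the pairs $(p,y)$ with $p\in K_y$ are called *cells*;
- a graph $H$ on $[n]$;
- a set of pairs $(\sigma,y)$ with $\sigma\le s<y$, called *slots*.

These must satisfy two conditions.

**(F1)** Each $a\in K_y$ has at most $\Delta$ neighbors in $K_y$ in the graph $H$.

**(F2)** For each slot $(\sigma,y)$, there are at most $\Delta$ nodes $p\in K_y$ such that $(\sigma,p)$ is a cell or a slot.

Cells will be the possible positions of links. Edges of $H$ will be the open questions about the moral graph, and slots the open questions about ancestry.

**Definition** The *incidence graph* of a frame is bipartite. One side consists of the cells. The other consists of the edges of $H$ and the slots, regarded as distinct objects. A cell $(a,y)$ is joined to every edge $\{a,b\}$ of $H$ with $b\le y$, and to every slot $(\sigma,y)$.

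To bound its matchings we need a numerical inequality.

**Lemma 11** *Let $s>0$ and $g,z,\alpha,\mu\ge0$ be real numbers, and let $m=\max(s,z)$. Put*
$$E=g-\tfrac12(s^2+\alpha^2+z^2)-\mu\max(g-s,0),\qquad F=s\alpha+\mu m-\tfrac12(g-z)^2 .$$
*Then $\min(E,F)\le\frac12$.*

**Proof:** We repeatedly use $x-x^2/2\le1/2$. If $g\le m$, then $E\le m-m^2/2\le1/2$. So assume $g>m$.

Let $q\ge0$ satisfy $qm\le g-s$. Then the coefficient of $\mu$ in $E+qF$ is nonpositive. Since $qs\alpha-\alpha^2/2\le q^2s^2/2$, we get
$$E+qF\le g-\tfrac12(1-q^2)s^2-\tfrac12z^2-\tfrac12q(g-z)^2.\tag{1}$$
It suffices to find such a $q$ for which the right side is at most $(1+q)/2$.

If $z\le s$, take $q=(g-s)/s$, so that $g=(1+q)s$. Minimizing over $z$ gives
$$z^2+q(g-z)^2\ge \frac{qg^2}{1+q}=q(1+q)s^2 .$$
The right side of (1) is therefore at most $(1+q)(s-s^2/2)\le(1+q)/2$.

If $z>s$, put $w=g-z>0$ and take $q=\min(1,w/s)$. This choice is allowed, because $qz=qs+q(z-s)\le w+z-s=g-s$. The right side of (1) equals
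$$\left(z-\tfrac12z^2\right)+\left(w-\tfrac12(1-q^2)s^2-\tfrac12qw^2\right).$$
The first bracket is at most $1/2$. If $q=1$, so is the second. If $q<1$, then $w=qs$, and the second bracket is
$$qs-\tfrac12(1-q^2+q^3)s^2\le q\left(s-\tfrac12s^2\right)\le q/2 .$$
Here we used $1-q^2+q^3-q=(1-q)(1-q^2)\ge0$. □

**Lemma 12** *If $n=3k$, every matching in the incidence graph of a frame has at most $n^2/3+O(n\Delta)$ edges.*

**Proof:** Let the matching have $\rho$ edges. Put $r=2k$, $R=[r]$ and $L=[n]\setminus R$. If $s>r$, there are at most $(n^2-s^2)/2<3k^2$ cells, and we are done. So assume $s\le r$.

For $y\in L$, $a\in R$ and $\sigma\le s$, define
$$\begin{aligned}
j_y&=|K_y\cap R|,\\
z_y&=\Delta+1+|\{b\in L: b<y,\ b\notin K_y\}|,\\
\nu_a&=\Delta+r-|\{b\in R:\{a,b\}\in H\}|,\\
\ell_\sigma&=\Delta+|\{p: s<p\le r,\ \sigma\notin K_p\}|.
\end{aligned}$$
Define $z,g>0$ by $z^2=2\sum_{y\in L}z_y$ and $g^2=\sum_{a\in R}\nu_a$. Directly from these definitions,
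$$\#\{\text{cells inside }L\}=\tfrac12(k^2-z^2)+O(n\Delta),\tag{2}$$
$$\#\{\text{edges of }H\text{ inside }R\}=\tfrac12(r^2-g^2)+O(n\Delta).\tag{3}$$
By (F1),
$$\nu_a\ge j_y\quad\text{whenever }y\in L\text{ and }a\in K_y\cap R.\tag{4}$$
Summing (4) over $a\in K_y\cap R$ shows that $g\ge j_y$ for every $y\in L$.

Call a slot $(\sigma,y)$ *early* if $y\in R$ and *late* if $y\in L$. Let $\alpha$ be the largest number of early slots that share their first entry, and let $t$ be the number of late slots. Put $m=\max(s,z)$ and $\mu=t/m$. There are at most $s\alpha+\mu m$ slots in all. We bound $\rho$ in two ways.

*First bound.* For $a\in R$, let $c_a$ be the number of cells $(a,y)$ that are matched to edges $\{a,b\}$ with $b\in L$. List these cells as $(a,y_1),\dots,(a,y_{c_a})$ in increasing order, and let their mates be $\{a,b_1\},\dots,\{a,b_{c_a}\}$. Since $b_i\le y_i$, every $y_i$ lies in $L$.

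The nodes $b_1,\dots,b_{i-1}$ are distinct neighbors of $a$ in $L$, and they precede $y_i$. By (F1), at most $\Delta$ of them belong to $K_{y_i}$. Hence $z_{y_i}\ge i$, and so $c_a^2\le2\sum_{y\in L:\,a\in K_y}z_y$. Using (4),
$$\sum_{a\in R}\frac{c_a^2}{\nu_a}\le2\sum_{y\in L}z_y\sum_{a\in K_y\cap R}\frac1{\nu_a}\le z^2 .$$
The Cauchy–Schwarz inequality now gives $\sum_a c_a\le zg$.

Every other edge of the matching uses a cell inside $L$, an edge of $H$ inside $R$, or a slot. By (2) and (3),
$$\rho\le\tfrac12(r^2+k^2)+s\alpha+\mu m-\tfrac12(g-z)^2+O(n\Delta).\tag{5}$$

*Second bound.* Here we count all the cells. Among the pairs $p<y$ in $R$, the following three disjoint groups are not cells:

- the $\binom s2$ pairs inside $[s]$;
- $\sum_\sigma\ell_\sigma-s\Delta$ pairs with exactly one entry in $[s]$;
- at least $\binom\alpha2-\alpha\Delta$ pairs with neither entry in $[s]$.

For the third group, take $\alpha$ early slots with the same first entry. By (F2), there are at most $\alpha\Delta$ cells among their second entries.

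Put
$$W=\sum_{\sigma\le s}\ell_\sigma+\sum_{y\in L}(g-j_y),$$
which is a sum of nonnegative terms. Adding the cells inside $R$, the $\sum_y j_y$ cells from $R$ to $L$, and the cells inside $L$, we obtain
$$\rho\le\tfrac12(r^2+k^2)+kg-\tfrac12(s^2+\alpha^2+z^2)-W+O(n\Delta).\tag{6}$$

It remains to bound $W$ from below. Let $(\sigma,y)$ be a late slot. At least $j_y-s$ nodes $p\in K_y\cap R$ exceed $s$. By (F2), at most $\Delta$ of them have $\sigma\in K_p$. Thus $\ell_\sigma\ge j_y-s$, that is,
$$\ell_\sigma+(g-j_y)\ge g-s.\tag{7}$$

Each $y$ occurs in at most $s$ late slots. Each $\sigma$ occurs in at most $z$ of them. To see this, let $(\sigma,y_1),\dots,(\sigma,y_\beta)$ be its late slots in increasing order. By (F2), at most $\Delta$ of $y_1,\dots,y_{i-1}$ belong to $K_{y_i}$. Hence $z_{y_i}\ge i$, and so $z^2\ge\beta^2$.

Summing (7) over the late slots therefore gives $mW\ge t(g-s)$. Since also $W\ge0$, we have
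$$W\ge\mu\max(g-s,0).\tag{8}$$

*Conclusion.* Let $E$ and $F$ be the quantities of Lemma 11 for the arguments $s/k$, $g/k$, $z/k$, $\alpha/k$ and $\mu/k$. By (5), (6) and (8),
$$\rho\le\tfrac52k^2+k^2\min(E,F)+O(n\Delta)\le3k^2+O(n\Delta).\qquad\square$$

**Proof of Theorem 5:** Adding an isolated node keeps distinct signatures distinct, so we may assume that $3$ divides $n$. We encode the signature of an arbitrary dag $D$ by a *header* of $O(n^{7/4}\log n)$ bits, followed by at most $n^2/3+O(n^{7/4})$ further bits.

*The header.* Record the number $s$ of sources and a topological order that lists them first. Identify the nodes with $[n]$ by this order. Then record the strings from two applications of Lemma 10.

In the first application, $X$ consists of the ordered pairs of distinct nodes that are nonadjacent in $M(D)$, and $Y_y=Z_y=\pi(y)$. The hypothesis holds because any two parents of $y$ are adjacent in $M(D)$. Call the resulting sets $X^1,Y^1_y,Z^1_y$.

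In the second, $X$ consists of the pairs $(\sigma,p)$ such that $\sigma\le s<p$ and $\sigma$ is an ancestor of $p$. The set $Y_y$ is the set $N_y$ of sources that are not ancestors of $y$, and $Z_y=\pi(y)$. The hypothesis holds because an ancestor of a parent of $y$ is an ancestor of $y$. Call the resulting sets $X^2,Y^2_y,Z^2_y$.

These sets determine a frame as follows.

- For $y>s$, the set $K_y$ consists of the nodes $p<y$ in $Y^1_y\cap Z^1_y\cap Z^2_y$ for which $p>s$ or $(p,y)\in X^2$.
- Distinct nodes $a,b$ are adjacent in $H$ if both $(a,b)$ and $(b,a)$ belong to $X^1$.
- A pair $(\sigma,y)$ with $\sigma\le s<y$ is a slot if $\sigma\in Y^2_y$ and $(\sigma,y)\in X^2$.

Condition (F1) follows from Lemma 10(b) for the first application. Condition (F2) follows from Lemma 10(b) for the second, because every cell or slot whose first entry is a source belongs to $X^2$.

Complete the header by listing the links of $D$ that are not cells, and the sets $N_y\setminus Y^2_y$. Every link out of a source belongs to $X^2$. Lemma 10(a) therefore bounds the total length of these lists by $O(n\Delta)$ entries, each of $O(\log n)$ bits.

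The header settles three kinds of questions.

1. A pair that is not a cell is a link exactly when it is listed.
2. Two distinct nodes that are nonadjacent in $H$ are adjacent in $M(D)$.
3. Suppose that $\sigma\le s<y$ and $(\sigma,y)$ is not a slot. If $(\sigma,y)\notin X^2$, then $\sigma$ is not an ancestor of $y$. Otherwise $\sigma\notin Y^2_y$, and $\sigma$ is an ancestor of $y$ exactly when it is absent from the list $N_y\setminus Y^2_y$.

*The remaining bits.* By König's theorem, a minimum vertex cover of a bipartite graph has the size of a maximum matching. By Lemma 12, the incidence graph therefore has a vertex cover $C$ of size at most $n^2/3+O(n^{7/4})$. Fix one such cover for each frame, so that the header determines $C$.

Record one bit for each element of $C$. For a cell, record whether it is a link of $D$. For an edge of $H$, record whether it is an edge of $M(D)$. For a slot $(\sigma,y)$, record whether $\sigma$ is an ancestor of $y$.

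*Decoding the moral graph.* Only the edges $\{a,b\}$ of $H$ outside $C$ are undecided. Such a pair belongs to $M(D)$ exactly when $a,b\in\pi(y)\cup\{y\}$ for some $y\ge\max(a,b)$. For each such $y$, any cell $(a,y)$ or $(b,y)$ is joined to $\{a,b\}$ in the incidence graph, and so belongs to $C$. Pairs that are not cells are settled by the header. Thus $M(D)$ is determined.

*Decoding the trek graph.* We find the source ancestors of each node $y$, in increasing order of $y$. The only ancestor of a source is itself. For $y>s$, only the slots $(\sigma,y)$ outside $C$ are undecided. If there is such a slot, all cells $(p,y)$ belong to $C$, so $\pi(y)$ is known. The source ancestors of $y$ are then those of its parents, which have already been found.

Two nodes have a common ancestor exactly when they have a common source ancestor. Thus $T(D)$ is determined as well. □

For Theorem 7 we use the following case of a theorem of Prömel and Steger [13]. *Let $J$ be a fixed graph that is not bipartite. Suppose that, for each $c\in\{0,1,2,3\}$, its nodes can be partitioned into $c$ cliques and $3-c$ independent sets. Then $2^{n^2/4+o(n^2)}$ graphs on $n$ labeled nodes have no induced copy of $J$.*

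**Proof of Theorem 7:** Let $D$ belong to a hereditary recoverable class, or have skeleton $T(D)\cap M(D)$. We first show that the links of every chordless four-cycle of $D$ alternate in direction.

Otherwise, the dag $D_0$ induced on the cycle has exactly one source and exactly one sink $d$. Let $b,c$ be the parents of $d$ in $D_0$, and let $a$ be the fourth node. The nodes $b,c$ are unlinked but have both a common ancestor and a common child. So the skeleton of $D$ is not $T(D)\cap M(D)$.

Moreover, $T(D_0)$ is complete, and $M(D_0)$ lacks only the edge $\{a,d\}$. Exchanging the names $a$ and $d$ therefore preserves the signature of $D_0$. It replaces $b\to d\leftarrow c$ by $b\to a\leftarrow c$, so the new dag is not equivalent to $D_0$. A hereditary class containing $D$ contains both dags, and by Lemma 2 it is not recoverable. This proves the claim.

Now let $J$ be the *prism*, consisting of two triangles $a_1a_2a_3$ and $b_1b_2b_3$ and the three edges $\{a_i,b_i\}$. Suppose that the skeleton of $D$ contains an induced prism. For $i\ne j$, the cycle $a_i,b_i,b_j,a_j$ is chordless. Since it alternates, exactly one of $a_i\to b_i$ and $a_j\to b_j$ is a link. This cannot hold for all three pairs $i,j$. Hence the skeleton has no induced prism.

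The prism is not bipartite, and it has the required partitions:

- for $c=0$, take $\{a_1,b_2\},\{a_2,b_3\},\{a_3,b_1\}$;
- for $c=1$, take $\{a_1,b_1\},\{a_2,b_3\},\{a_3,b_2\}$;
- for $c=2$ and $c=3$, take $\{a_1,a_2,a_3\},\{b_1,b_2\},\{b_3\}$.

There are therefore at most $2^{n^2/4+o(n^2)}$ possible skeletons, and each has at most $n!$ acyclic orientations. □
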